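# Optimal Additive Error for Private Heavy Hitters Under the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that reports its currently popular items must forget old events and protect each event it has seen. How much accuracy and memory does the second requirement cost? For a window of size $w$, Upadhyay (2019) continually releases heavy hitters with error $\rho\|x\|_1+\widetilde O(w^{3/4}/\varepsilon)$ in $\widetilde O(\sqrt w/\rho)$ space. He asks whether polylogarithmic error is possible and what the optimal space is.

For a universe of size $n$, failure probability $\beta$ and every $p\in[1,2]$, we give an $\varepsilon$-differentially private algorithm with error
$$\rho\|x\|_p+O\!\left(\frac{\log(nw/\beta)+\log^2(1/\rho)}{\varepsilon}\right),$$
and we show that the additive term is optimal up to a constant factor. When $n$ and $1/\beta$ are polynomial in $w$, the algorithm uses $O(\rho^{-1}\log^2w)$ bits for $p=1$, which is optimal even without privacy. For $p>1$ it uses $O(\rho^{-p}\log^3w)$ bits.

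## 1. Introduction

Lists of trending queries, busy network addresses and frequently reported symptoms describe the recent past and are refreshed constantly. They are computed from sensitive records, usually too many to store. The *sliding window model* of Datar et al. (2002) captures the interest in recent data. *Continual release* (Dwork et al., 2010; Chan et al., 2011) captures the requirement that the whole sequence of reports be private.

Chan et al. (2012) studied heavy hitters under both requirements, with error proportional to the window size $w$. The main theorem of Upadhyay (2019, Theorem 5) makes the error proportional to the mass of the window, plus an additive $O(\varepsilon^{-1}w^{3/4}\log(w/\beta))$. Blocki et al. (2023) later obtained additive error of order $\sqrt w$. Epasto et al. (2023) obtained polylogarithmic error for scalar statistics of a window, and for frequencies in streams where nothing expires.

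This paper determines the additive error up to a constant factor, for the original $\ell_1$ guarantee and for the stronger $\ell_p$ guarantees up to $p=2$. For $\ell_1$, the same algorithm also has optimal space.

### 1.1. Formal Problem Description

The universe $[n]$ is public. As in Upadhyay (2019), the input is an unbounded stream of updates $x_t\in\{0,1\}^n$, so a step may contain no element or many. For an interval $I$, let $x_I=\sum_{t\in I}x_t$, with coordinates $x_I(i)$. The window at time $t$ is $W_t=[\max\{1,t-w+1\},t]$.

Each update is read once, as a list of its elements. After step $t$ the algorithm outputs an estimate $\widetilde x_{W_t}$ by listing its nonzero entries. Space is measured in bits, in the worst case, and includes all stored randomness.

**Definition 1 (Accuracy).** *An algorithm is $(p,\rho,\tau,\beta)$-accurate if, for every stream and any $w$ consecutive times, with probability at least $1-\beta$ all of these times $t$ satisfy*
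$$\|\widetilde x_{W_t}-x_{W_t}\|_\infty\le\rho\|x_{W_t}\|_p+\tau .$$

**Definition 2 (Differential privacy).** *Two streams are adjacent if they differ in one coordinate of one update. An algorithm is $\varepsilon$-differentially private if, for all adjacent streams and all $T$, the two probabilities of any event concerning the first $T$ outputs are within a factor $e^\varepsilon$.*

An accurate algorithm lists every element whose frequency exceeds $\rho\|x_{W_t}\|_p+\tau$. The thresholded $(\zeta,\gamma)$ form of the problem is treated in Corollary 1.

Throughout, $w\ge2$, $\varepsilon\le1$, $\beta\le1/4$ and $1/(nw)\le\rho\le1/4$. The lower limit on $\rho$ is harmless, since at that value $\rho\|x_{W_t}\|_p\le1$. Logarithms are in base two, and
$$L=\log(nw/\beta),\qquad \tau^*=\frac{L+\log^2(1/\rho)}{\varepsilon}.$$

**Our Contributions.** For every $p\in[1,2]$ we give an $\varepsilon$-differentially private algorithm that is $(p,\rho,O(\tau^*),\beta)$-accurate (Theorem 4). It answers all window lengths up to $w$ at once. It uses $O(\rho^{-1}L^2)$ bits for $p=1$ and $O(\rho^{-p}L^2\log w)$ bits otherwise.

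For $\rho\ge1/w$ and $\varepsilon\le1/4$, additive error $\Omega(\min\{\tau^*,\sqrt w\})$ is necessary with any amount of space (Theorem 5). Further, $\Omega(\rho^{-p}\log^2w)$ bits are necessary even without privacy and with additive error $w^{1/4}$ (Theorem 6). These results answer both open questions of Upadhyay (2019). For $p>1$, a factor $\log w$ remains between our space bounds.

**Challenges of the Sliding Window Model.** The natural design keeps a sketch for each of $\log w$ checkpoints. Each sketch has about $L$ rows, and each cell is released through a binary tree. An event then pays for every checkpoint, row and tree level, and these costs multiply. Even one tree with $d$ levels has error of order $dL/\varepsilon$ at failure probability $2^{-L}$. To reach $\tau^*$, all of these products must disappear. The checkpoints also depend on the data, so they must be chosen privately.

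**Our Approach.** We use the sketch only to detect that an element has become frequent. Detection is a sparse vector test on the cells of a CountSketch, and a positive answer retires the cells it used. An event therefore pays a bounded total cost, however many elements are detected.

A detected element is then counted by its own binary tree. A private auditor discards the tree if its error becomes large, which makes the dependence on $L$ additive.

The resulting counts are recorded as tokens at scales $\lambda_0,2\lambda_0,4\lambda_0,\dots$. Scale $j$ tolerates $2^j$ times more noise, so the privacy costs form a geometric series. For $p=1$, the higher scales can be computed from the lowest one, which saves a factor $\log w$ in space.

## 2. Prior related work

The space bound in Upadhyay (2019, Theorem 5) is $O(\rho^{-1}\sqrt w\log w\log^2(w/\beta))$. Blocki et al. (2023) give a pure differentially private continual algorithm with additive error $\alpha\sqrt w/2$ for threshold parameter $\alpha$. Their polylogarithmic-space $\ell_2$ algorithm makes a single release and satisfies approximate privacy. Huang et al. (2022) study windows in a multiparty setting, and Wang et al. (2024) give a window structure based on Count-Min.

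For insertion-only streams of length $T$, Epasto et al. (2023, Theorem 1.4) continually estimate frequencies with error $\rho\|x\|_2+\widetilde O_{\varepsilon,\rho}(\log^{3.5}(Tn))$. Their sliding window results concern sums, distinct elements and moments. Lebeda & Tětek (2023) obtain additive error $O(\varepsilon^{-1}\log n)$ for a single release of a Misra–Gries summary. The recent transformation of Gogate et al. (2026) applies to monotone statistics of insertion-only streams.

Our construction builds on several known ideas.

- We use CountSketch (Charikar et al., 2002) and the sparse vector technique (see Dwork & Roth, 2014).
- Retiring data that have contributed to positive answers is due to Kaplan et al. (2021). Cohen et al. (2022) apply such charging to CountSketch buckets to obtain adversarial robustness. Lemma 1 is a pure-privacy relative of these arguments.
- Our counter starts from the private partition and binary tree of Dwork et al. (2015). Checking a public estimate by sparse vector follows Hardt & Rothblum (2010).
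- Our overload test is a subsampled version of the sketch of Alon et al. (1999), similar to the tail estimator of Nakos & Song (2019).
- Turning Misra & Gries (1982) counters into timestamped tokens follows Lee & Ting (2006).

We use two results without proof.

**Theorem 1 (Datar et al., 2002).** *For a stream of integers in $[0,B]$, a deterministic algorithm maintains the sum of the last $w$ entries within relative error $\alpha$ using $O(\alpha^{-1}\log^2(wB))$ bits.*

**Theorem 2 (Harrison & Leeman, 2026, Theorem 1 with $\delta=0$; see also Bairaktari et al., 2026).** *There are constants $c_1,C_1>0$ such that the following holds for $\varepsilon\le1$ and $\varepsilon T\ge C_1$. Every $\varepsilon$-differentially private mechanism for the prefix sums of $y\in\{0,1\}^T$ has expected $\ell_\infty$ error at least $c_1\varepsilon^{-1}\log^2(\varepsilon T)$ on some input. This holds even if the mechanism sees all of $y$ in advance.*

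## 3. Sliding Window and Privacy

Let $k$ be the least power of two with $k\ge(192/\rho)^p$. For a sufficiently large absolute integer $C_0$, put
$$m=2k,\qquad d=1+\log m,\qquad \ell=\lceil3L\rceil+C_0,\qquad R=288\ell .$$
An integer noise parameter $b\ge1$ determines a *scale*
$$\lambda=b\,(8R+6d^2).$$
Note that $d=O(\log(1/\rho))=O(L)$. We write $[z]_0^\Delta=\min\{\max\{z,0\},\Delta\}$.

Let $\mathsf{DLap}(b)$ be the distribution on the integers with mass $(1+1/b)^{-|z|}/(2b+1)$ at $z$. Shifting $z$ by an integer $a$ changes this mass by a factor of at most $e^{|a|/b}$. Independent samples satisfy
$$\Pr[|Z|\ge s]\le2\cdot2^{-s/b},\qquad \Pr\big[|Z_1|+\dots+|Z_r|\ge6br\big]\le2^{-r}.\tag{1}$$
The first bound is a geometric sum. It implies $\mathbb E\,2^{|Z|/(2b)}\le3$, and the second follows by Markov's inequality.

Our algorithms consist of components with independent noise, each of which publishes answers. Hash functions count as published answers. All control decisions and outputs depend only on the *transcript* of these answers.

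Fixing the stream and a finite transcript fixes the inputs of every component. The transcript occurs exactly when each component gives its recorded answers on those inputs. Its probability is therefore a product over the components, and we prove privacy by comparing the factors one at a time.

The first component is a **detector** with parameters $(Q,\Delta)$. It has a finite set of cells, all initially *live*. Each cell $c$ has an independent offset $\theta_c\sim\mathsf{DLap}(Qb)$. A *test* names a set $S$ of $Q$ cells and supplies nonnegative integer values $v_c$ for them. With fresh $\nu\sim\mathsf{DLap}(Qb)$, the answer is *yes* if and only if
$$\sum_{c\in S,\ c\text{ live}}[v_c+\theta_c]_0^\Delta+\nu\ \ge\ Q\Delta/2 .$$
After a yes, all cells of $S$ are *retired* and are never live again.

**Lemma 1.** *Consider two finite sequences of tests that name the same sets. Suppose there is a set $D$ of at most $Q$ cells such that the supplied values always agree outside $D$ and differ by at most $1$ on $D$. Then the two probabilities of any sequence of answers are within a factor $e^{3/b}$.*

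*Proof.* Fix the answers. They determine which cells are live at each test. Take noise values that produce these answers on the first sequence, and translate them as follows. Decrease $\theta_c$ by $1$ for each $c\in D$. At each yes test, increase $\nu$ by twice the number of live cells in $S\cap D$.

On the second sequence with the translated noise, each summand belonging to $D$ is smaller by an amount in $[0,2]$. The other summands are unchanged. So every no remains a no, and every yes remains a yes.

The offsets move by at most $Q$ in total. A cell takes part in at most one yes test while live, so the variables $\nu$ move by at most $2Q$ in total. The translation is injective and changes probability masses by a factor of at most $e^{3Q/(Qb)}$. Exchanging the two sequences gives the other inequality. □

An **alarm** is a detector with one cell and parameters $(1,4\lambda)$. It *fires* when it answers yes, and is then discarded. Call it *reliable* if all its noise variables have absolute value below $\lambda/2$. By (1), each variable violates this with probability at most $2^{-\ell}$. A reliable alarm fires on every value at least $3\lambda$ and on no value at most $\lambda$.

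The second component is a counter. By a *tree* we mean the binary tree mechanism on $m$ leaves, which has $d$ levels. When the last leaf below a node arrives, the node publishes $[\text{its sum}+\mathsf{DLap}(db)]_0^{nw}$. A prefix sum is estimated by adding the published values in its dyadic decomposition.

> **Algorithm 1** TRACKER$(b)$
>
> **Require:** At most $w$ integers $y_t\in[0,n]$.
> **Ensure:** After each step, an estimate $\widehat c=A+\widetilde s$ of their running sum $c$.
>
> Set $A=\widetilde s=0$. Open an empty *block* with a fresh alarm. Open an empty *segment* with a fresh tree and a fresh alarm, called its *auditor*. On input $y_t$:
>
> 1. **Add** $y_t$ to the block and test the block's alarm on the block sum. If it does not fire, the step is over.
> 2. **Close** the block and make its sum the next leaf of the tree. Let $s$ be the sum of the segment's leaves, and set $\widetilde s$ to the tree's estimate of $s$.
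> 3. **Audit:** test the auditor on $|\widetilde s-s|$. If it fires, publish $[s+\mathsf{DLap}(b)]_0^{nw}$, add this value to $A$, set $\widetilde s=0$, and open a new segment.
> 4. **Halt** if $m$ blocks have been closed in total. Otherwise open a new block.

**Lemma 2.** *TRACKER has the following properties.*

1. *Changing one input by $1$ changes the probability of any transcript by a factor of at most $e^{8/b}$.*
2. *With probability $1-O(w)2^{-\ell}$, we have $|\widehat c-c|\le7\lambda$ at every step up to and including any halting step, and it halts only if $c>m\lambda$.*
3. *It stores $O(d)$ integers.*

*Proof.* We begin with accuracy. The alarms draw $O(w)$ noise variables, so all are reliable with probability $1-O(w)2^{-\ell}$. In that case every closed block has sum above $\lambda$, which proves the claim about halting. Also, at the end of every step, the open block has sum below $3\lambda$ and $|\widetilde s-s|<3\lambda$.

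It remains to bound the error of $A$. Imagine the noise of all trees drawn in advance. Call a tree *bad* if the absolute noise on the dyadic decomposition of some prefix totals at least $6d^2b$. By (1), the trees are bad independently, each with probability at most $m2^{-d}=1/2$.

Clipping to $[0,nw]$ never increases an error, and $6d^2b\le\lambda$. Hence a reliable auditor fires only on a bad tree. With probability at least $1-2^{-\ell}$, one of the first $\ell$ trees is not bad, and then fewer than $\ell$ segments finish. By (1), the first $\ell$ noise variables added to segment totals have absolute sum at most $6b\ell\le\lambda$, except with probability $2^{-\ell}$. The error of $A$ is then at most $\lambda$, and the total error is at most $3\lambda+3\lambda+\lambda$.

For privacy, fix a transcript. It determines the blocks and segments, and the changed input lies in at most one of each. That block's alarm and that segment's auditor contribute a factor $e^{3/b}$ each, by Lemma 1. Here we use that $\widetilde s$ is fixed by the transcript. The at most $d$ affected tree nodes contribute $e^{1/b}$ together, and the segment total contributes $e^{1/b}$.

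For space, the tree needs only the running sum and the last published value at each level. □

### 3.1. Private Heavy Hitters at a Single Scale

**Definition 3 (Ledger).** *A ledger of scale $\lambda$ divides time into consecutive epochs, with an epoch ending at every multiple of $w$. Each epoch issues at most $k$ tokens $(t,i)$, where $t$ is the time of issue and $i\in[n]$.*

*At a given moment, let $f$ be the sum of the epoch's updates so far, and let $q_i$ be its number of tokens for $i$. The epoch is $C$-sound if:*

- **(S1)** *after each of its steps, $0\le f_i-\lambda q_i\le C\lambda$ for all $i$;*
- **(S2)** *if it ends at a time not divisible by $w$, then $\|f\|_p\ge k^{1/p}\lambda$ at that time.*

Condition (S1) says that the tokens describe every prefix of the epoch. Condition (S2) says that a window containing several epochs has a large norm.

> **Algorithm 2** PRIVATE-LEDGER$(b)$
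>
> **Require:** A stream $x_t\in\{0,1\}^n$.
> **Ensure:** A ledger of scale $\lambda$.
>
> **At the start of each epoch**, discard the working state of the previous epoch. Independently for each $r\in[R]$, draw pairwise independent hash functions $g_r:[n]\to[16k]$ and $h_r:[n]\to[2^{16}k]$, and 4-wise independent signs $\sigma_r:[n]\to\{\pm1\}$. These three are mutually independent. Maintain
> $$Z_r=\sum_{i:\,g_r(i)=1}\sigma_r(i)f_i,\qquad C_{r,a}=\sum_{i:\,h_r(i)=a}\sigma_r(i)f_i .$$
> Create an alarm, called the *guard*, and a detector with parameters $(R,16\lambda)$ on the cells $(r,a)$. No element is flagged.
>
> **At step $t$:**
>
> 1. **Update** all $Z_r$ and $C_{r,a}$. Feed $x_t(i)$ to the tracker of each flagged $i$. A halted tracker keeps its last estimate.
> 2. **Test** the guard on the $(R/8)$-th largest of $|Z_1|,\dots,|Z_R|$. If it fires, end the epoch.
> 3. **Detect:** for each unflagged $i$ in increasing order, test $S_i=\{(r,h_r(i)):r\in[R]\}$ with the values $|C_{r,h_r(i)}|$. On yes, flag $i$ and issue a token $(t,i)$. Start a TRACKER$(b)$ for the later occurrences of $i$, with estimate $\widehat c_i=0$.
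> 4. **Issue:** for each flagged $i$, while $\widehat c_i\ge(q_i+7)\lambda$, issue a token $(t,i)$.
> 5. **End** the epoch if $w$ divides $t$.
>
> The epoch also ends immediately on its $k$-th token. When an epoch ends during step $t$, the next one starts at step $t+1$.

**Theorem 3.** *Suppose $\lambda\le w$. Then the following hold.*

1. *The transcript of PRIVATE-LEDGER$(b)$ is $(14/b)$-differentially private.*
2. *Conditioned on everything before its start, an epoch is $30$-sound with probability $1-O(nw)2^{-\ell}$.*
3. *The working state occupies $O(kL^2)$ bits.*

*Proof.* We start with soundness. Condition on the past. For every time from the start of the epoch to the next multiple of $w$, the vector $f$ that the epoch would have at that time is now fixed. Define
$$\Phi(f)=\sum_i\min\{1,f_i^2/\lambda^2\}.$$
Claim 1 shows that the guard ends the epoch when $\Phi$ is of order $k$. Claim 2 shows that the sketch is informative until then.

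**Claim 1 (The guard measures the load).** *With probability $1-O(w)2^{-\ell}$, at all these times the guard's value is at most $\lambda$ if $\Phi(f)\le k$, and at least $3\lambda$ if $\Phi(f)\ge1152k$.*

*Proof.* Fix a time and a row $r$. Each element with $f_i>\lambda$ has $g_r(i)=1$ with probability $1/(16k)$. The contribution of the other elements to $Z_r$ has second moment $\sum_{f_i\le\lambda}f_i^2/(16k)$. A union bound and Chebyshev's inequality give
$$\Pr[|Z_r|>\lambda]\le\Phi(f)/(16k).\tag{2}$$
This is at most $1/16$ when $\Phi(f)\le k$.

Now let $\Phi(f)\ge1152k$, and put $Y=\sum_{g_r(i)=1}\min\{1,f_i^2/\lambda^2\}$. Its mean $\mu$ is at least $72$ and its variance is at most $\mu$. So $Y\ge36$ with probability at least $1-4/\mu\ge17/18$.

Fix such a $g_r$. Then $V=\mathbb E Z_r^2\ge36\lambda^2$, and $\mathbb EZ_r^4\le3V^2$ by 4-wise independence. The Paley–Zygmund inequality gives $\Pr[Z_r^2\ge V/4]\ge3/16$. Altogether,
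$$\Pr[|Z_r|\ge3\lambda]\ge\tfrac{17}{18}\cdot\tfrac3{16}>\tfrac16 .$$

Both $1/16$ and $1/6$ are at distance at least $1/24$ from $1/8$. By Hoeffding's inequality, the claim fails at the fixed time with probability at most $e^{-2R/24^2}\le2^{-\ell}$. □

Call row $r$ *clean for $i$* at a given time if all of the following hold:

- no $j\ne i$ with $f_j>\lambda$ has $h_r(j)=h_r(i)$;
- $|C_{r,h_r(i)}-\sigma_r(i)f_i|\le\lambda$;
- the offset of the cell $(r,h_r(i))$ has absolute value at most $\lambda$.

**Claim 2 (Most rows are clean).** *With probability $1-O(nw)2^{-\ell}$, at all these times with $\Phi(f)<1152k$, every element has at least $7R/8$ clean rows.*

*Proof.* By the calculation behind (2), one of the first two conditions fails with probability at most $\Phi(f)/(2^{16}k)<1/32$. By (1), the third fails with probability at most $2\cdot2^{-\lambda/(Rb)}\le2^{-7}$. So a row is unclean with probability at most $1/16$. The rows are independent. Hoeffding's inequality bounds the failure probability for one element and one time by $e^{-2R/16^2}\le2^{-\ell}$. □

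Assume the conclusions of both claims. Assume also that the guard is reliable, that $|\nu|\le R\lambda$ in every test of Step 3, and that each tracker satisfies Lemma 2(2). There are at most $nw$ such tests and at most $n$ trackers, each with fresh noise. So all these assumptions hold with probability $1-O(nw)2^{-\ell}$.

**Claim 3 (Detection is correct).** *A test of $i$ in Step 3 answers no if $f_i\le\lambda$, and yes if $f_i\ge16\lambda$.*

*Proof.* Step 3 is reached only if the guard did not fire, so $\Phi(f)<1152k$ by Claim 1. In a clean row, the supplied value plus the offset is within $2\lambda$ of $f_i$. The threshold of the test is $8\lambda R$.

If $f_i\le\lambda$, the tested sum including $\nu$ is at most
$$3\lambda R+16\lambda\cdot R/8+\lambda R<8\lambda R .$$
It follows that every flagged element $j$ has $f_j>\lambda$.

Every retired cell contains a flagged element. Hence the cell of an unflagged $i$ in a row that is clean for $i$ is live. If $f_i\ge16\lambda$, the tested sum is therefore at least $14\lambda\cdot7R/8-\lambda R>8\lambda R$. □

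We now verify (S1). Call a step *complete* if Steps 3 and 4 run to their end. Only the last step of an epoch can be incomplete.

After a complete step, every unflagged element has $f_i<16\lambda$. Frequencies are integers and rise by at most one per step. So $f_i\le16\lambda$ for as long as $i$ is unflagged, and also at the step in which it is flagged. For a flagged element we can thus write $f_i=a_i+c_i$, where $\lambda<a_i\le16\lambda$ and $c_i$ is the true count of its tracker.

We argue by induction on $t$ that no tracker halts. Suppose none halted before step $t$. Then all estimates through step $t$ are within $7\lambda$ of the truth. After a complete step, $\widehat c_i<(q_i+7)\lambda$ for flagged $i$, so $f_i<(q_i+30)\lambda$ for every $i$. Applying this to step $t-1$ (or to the empty epoch) and using integrality gives
$$f_i\le(q_i+30)\lambda$$
at step $t$. In particular $c_i\le(k+30)\lambda\le m\lambda$, so no tracker halts at step $t$. This also proves the upper bound in (S1).

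For the lower bound, the first token of $i$ is covered by $a_i>\lambda$. If Step 4 raises $q_i$ from $q$ to $q+1$, then $c_i\ge q\lambda$, so $f_i>(q+1)\lambda$.

For (S2) there are two cases. If the guard ends the epoch, then $\Phi(f)>k$. Since $\min\{1,z^2\}\le z^p$ for $z\ge0$ and $p\le2$, we get $\|f\|_p^p>k\lambda^p$. If the $k$-th token ends it, then (S1) and $p\ge1$ give $\|f\|_p^p\ge\lambda^p\sum_iq_i^p\ge k\lambda^p$. This proves item 2.

For privacy, let two streams differ in element $i^*$ at one time, and fix a transcript. That time lies in exactly one epoch, and only three of its components can receive different inputs.

- The guard's value changes by at most $1$, because each $|Z_r|$ does. This costs $e^{3/b}$.
- The detector satisfies Lemma 1 with $D=S_{i^*}$. This costs $e^{3/b}$.
- At most one input to the tracker of $i^*$ changes. This costs $e^{8/b}$.

The product is $e^{14/b}$. This argument does not depend on any accuracy event.

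For space, we store $O(kR+kd)=O(kL)$ integers and $O(R)$ hash seeds of $O(L)$ bits each. It remains to bound the size of the noise. Every value supplied to a test lies in $[0,dnw]$. Because of the clipping, truncating each noise variable to $[-M,M]$, with $M=dnw+16R\lambda$, changes no published answer.

A truncated $\mathsf{DLap}$ variable can be sampled exactly in $O(\log M)$ bits. Decide whether it is zero, choose its sign, and count rationally biased coin flips up to $M$. Since $\lambda\le w$, we have $\log M=O(L)$. So every stored integer has $O(L)$ bits in every execution. □

### 3.2. Private Heavy Hitters Over the Entire Window

Let $b_j=2^j\lceil28/\varepsilon\rceil$, and let $\lambda_j=2^j\lambda_0$ be the corresponding scales. Then $\lambda_0=O(\tau^*)$. Let $J\le1+\log w$ be the least $j\ge0$ with $\lambda_j>w$.

> **Algorithm 3** PRIVATE-WINDOW
>
> **Require:** A stream $x_t\in\{0,1\}^n$ and parameters $w,p,\rho,\varepsilon,\beta$.
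> **Ensure:** At time $t$, an estimate $\widetilde x_I$ for any interval $I\subseteq W_t$ ending at $t$.
>
> 1. **Maintain** a ledger of scale $\lambda_j$ for each level $0\le j<J$.
>    - If $p>1$ or $j=0$, use an independent copy of PRIVATE-LEDGER$(b_j)$.
>    - If $p=1$ and $j\ge1$, an epoch is a group of $2^j$ consecutive level-$0$ epochs, cut short at multiples of $w$. Each group starts with all its counters at zero. On a level-$0$ token $(t,i)$, increment counter $i$. If it reaches $2^j$, reset it to zero and issue a level-$j$ token $(t,i)$. Otherwise, if $k+1$ counters are positive, decrement all of them.
> 2. **Store**, for each level, the start times and tokens of the epoch containing $t$ and of the two epochs before it.
> 3. **Output:** given $I$, find the least $j<J$ such that $I$ meets at most three level-$j$ epochs. Let $\widetilde x_I(i)$ be $\lambda_j$ times the number of level-$j$ tokens for $i$ issued during $I$. If there is no such level, set $j=J$ and $\widetilde x_I=0$.

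**Theorem 4 (Main theorem).** *Let $p\in[1,2]$ and*
$$\tau=96\lambda_0=O\!\left(\frac{\log(nw/\beta)+\log^2(1/\rho)}{\varepsilon}\right).$$
*Then the following hold.*

1. *PRIVATE-WINDOW is $\varepsilon$-differentially private.*
2. *For every stream and any $w$ consecutive times, with probability at least $1-\beta$, all these times $t$ and all intervals $I\subseteq W_t$ ending at $t$ satisfy*
$$\|\widetilde x_I-x_I\|_\infty\le\max\{\rho\|x_I\|_p,\ \tau\}.$$
*Every estimate has $O(\rho^{-p})$ nonzero entries.*
3. *It uses $O(\rho^{-1}L^2)$ bits if $p=1$, and $O(\rho^{-p}L^2\log w)$ bits if $p>1$.*

Compared with Upadhyay (2019, Theorem 5), the factor $w^{3/4}$ in the error and the factor $\sqrt w$ in the space are both gone. Our error contains a term $\log n$, which Theorem 5 shows to be necessary. The space bound depends on neither $\varepsilon$ nor the length of the stream.

Taking $w=T$ and $p=2$ also improves the insertion-only error of Epasto et al. (2023). For fixed $\rho$ and $\varepsilon$, it falls from $\widetilde O(\log^{3.5}(Tn))$ to $O(\log(Tn))$.

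*Proof.* We begin with accuracy. The windows in question lie in at most three periods of the form $(aw,(a+1)w]$, and no epoch crosses the boundary of a period. Apply Theorem 3 with a union bound over $3w$ start times and $J$ levels. All epochs of PRIVATE-LEDGER in these periods are $30$-sound, except with probability $O(nw^3)2^{-\ell}\le\beta$. Assume that they are.

**Claim 4 (Derived ledgers are sound).** *Let $p=1$ and $j\ge1$. Every group issues at most $k$ tokens, and every group in these periods is $32$-sound.*

*Proof.* A group receives at most $2^jk$ level-$0$ tokens. It therefore issues at most $k$ tokens and performs fewer than $2^j$ rounds of decrements.

After any step, let $q_i^0$ and $q_i$ count the group's level-$0$ and level-$j$ tokens for $i$. The difference $q_i^0-2^jq_i$ equals the value of counter $i$ plus the number of times it was decremented. So it lies in $[0,2\cdot2^j]$. Summing (S1) over at most $2^j$ epochs gives $0\le f_i-\lambda_0q_i^0\le30\lambda_j$. Together these give $0\le f_i-\lambda_jq_i\le32\lambda_j$.

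A group that ends at a time not divisible by $w$ consists of $2^j$ epochs, none of which ends at a multiple of $w$. Each has mass at least $k\lambda_0$. The $\ell_1$ norm is additive on nonnegative vectors, so the group has mass at least $k\lambda_j$. □

Thus all relevant epochs at all levels are $32$-sound. Fix $I$, and let $j$ be the level chosen for it.

Suppose $j<J$. The part of $I$ inside one epoch is the difference of two prefixes of that epoch. Both prefixes have coordinate errors in $[0,32\lambda_j]$, so this part contributes error at most $32\lambda_j$. With at most three epochs,
$$\|\widetilde x_I-x_I\|_\infty\le96\lambda_j .\tag{3}$$
If $j=J$, then (3) also holds, since every frequency is at most $w<\lambda_J$. If $j=0$, the right side of (3) is $\tau$.

If $j\ge1$, then $I$ meets at least four epochs of level $j-1$, so it contains two finished epochs entirely. At most one time in $I$ is a multiple of $w$. Hence (S2) applies to one of these two epochs, and $\|x_I\|_p\ge k^{1/p}\lambda_{j-1}$. Therefore
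$$96\lambda_j=192\lambda_{j-1}\le192\,k^{-1/p}\|x_I\|_p\le\rho\|x_I\|_p .$$
An estimate uses at most $3k$ tokens, which completes item 2.

For privacy, all outputs are functions of the transcripts of the independent copies of PRIVATE-LEDGER. Their total cost is at most $\sum_{j\ge0}14/b_j=28/b_0\le\varepsilon$.

For space, we keep $t\bmod w$ and record all other times as ages capped at $w$. The stored tokens and the positive counters take $O(k\log(nw))$ bits per level. Each copy of PRIVATE-LEDGER takes $O(kL^2)$ bits. There is at most one copy if $p=1$, and there are $J$ copies otherwise. □

To threshold at a fraction of the window's mass, we also need a private estimate of that mass.

**Corollary 1 ($(\zeta,\gamma)$-heavy hitters).** *Let $\zeta,\gamma\in(0,1]$, $p=1$ and $\rho=\zeta\gamma/4\ge1/(nw)$. There is an $\varepsilon$-differentially private algorithm that uses $O(L^2/(\zeta\gamma))$ bits and outputs a list at every step. For some $\tau'=O(\tau^*)$ and any $w$ consecutive times, with probability at least $1-\beta$ the following hold at all these times, where $x=x_{W_t}$.*

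- *Every $i$ with $x(i)\ge(1+\zeta)\gamma\|x\|_1$ and $x(i)>\tau'$ is listed.*
- *No $i$ with $x(i)<(1-\zeta/2)\gamma\|x\|_1-2\tau'$ is listed.*
- *Every listed frequency has error at most $\max\{\rho\|x\|_1,\tau'\}$.*

*Proof.* Run PRIVATE-WINDOW with $\varepsilon/2$ and $\beta/2$, and use its parameters below. If $\lambda_0>w$, the empty list suffices.

Otherwise, also run TRACKER$(b_0)$ on $y_t=\|x_t\|_1$. Start a fresh run after every halt and after every multiple of $w$. Each input belongs to one run, so this costs $8/b_0\le\varepsilon/2$ in privacy. With probability at least $1-\beta/2$, all runs in the three relevant periods satisfy Lemma 2(2).

Within a run, replace $\widehat c$ by its running maximum. This is still within $7\lambda_0$ of the nondecreasing true count. Let $z_t\ge0$ be its increments.

Put $N=\|x\|_1$, and suppose the window meets $e$ runs. At least $e-3$ of them lie inside the window and ended by halting, so $N\ge(e-3)m\lambda_0$. Hence
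$$\Big|\sum_{s\in W_t}z_s-N\Big|\le7\lambda_0(e+1)\le28\lambda_0+7N/m\le28\lambda_0+\rho N/4 .$$
The $z_t$ are integers of $O(L)$ bits. Theorem 1 with $\alpha=\rho/2$ therefore gives, in $O(L^2/\rho)$ bits, an estimate $\widetilde N$ with $|\widetilde N-N|\le\rho N+32\lambda_0$.

Set $\tau'=128\lambda_0$. List every $i$ with $\widetilde x(i)>0$ and $\widetilde x(i)\ge\gamma\widetilde N-\tau'$. The quantities $\widetilde x(i)-\gamma\widetilde N$ and $x(i)-\gamma N$ differ by at most $\zeta\gamma N/2+\tau'$. Also, $\widetilde x(i)>0$ whenever $x(i)>\max\{\rho N,\tau'\}$. The three assertions follow. □

### 3.3. Lower Bounds on Error and Space

**Theorem 5.** *Let $w$ exceed an absolute constant, and let $p\in[1,2]$, $\varepsilon\le1/4$ and $\rho\ge1/w$. Every $\varepsilon$-differentially private $(p,\rho,\tau,\beta)$-accurate algorithm has $\tau=\Omega(\min\{\tau^*,\sqrt w\})$.*

*Proof.* We may assume $\tau\le\sqrt w/8$. We obtain the two terms of $\tau^*$ separately.

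The first comes from a packing argument in the style of Dwork et al. (2010). Let $s=\lfloor4\tau\rfloor+1\le\sqrt w$. For $i\in[n]$ and $1\le a\le\lfloor w/s\rfloor$, consider the stream that contains $i$ at the times in $((a-1)s,as]$ and nothing else. The permitted error on this stream is at most $s/4+\tau<s/2$.

Let $E_{i,a}$ be the event that $as$ is the first multiple of $s$ at which some estimate exceeds $s/2$, and that $i$ is the only such element. These events are disjoint. The event $E_{i,a}$ has probability at least $3/4$ on its own stream, and hence at least $\frac34e^{-\varepsilon s}$ on the all-zero stream. On the all-zero stream, each of these events is a failure. Therefore
$$n\lfloor w/s\rfloor\cdot\tfrac34e^{-\varepsilon s}\le\beta,\qquad\text{so}\qquad\varepsilon s\ge\ln\frac{3n\sqrt w}{8\beta}.$$
For large $w$ this gives $\tau=\Omega(L/\varepsilon)$. It also gives $\varepsilon\ge1/\sqrt w$.

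For the second term, let $T=\min\{w,\lfloor1/(\rho\varepsilon)\rfloor\}$. Since $\varepsilon w\ge\sqrt w\ge\rho^{-1/2}$, we have $4\varepsilon T\ge\rho^{-1/2}$. Feed $y\in\{0,1\}^T$ to the algorithm as the occurrences of a single element. Let $P_y$ be the law of the first $T$ estimates of that element, and let $\Pi y$ be the vector of prefix sums. Under $P_y$, the error is at most $\alpha=\tau+1/\varepsilon$ with probability at least $3/4$.

Theorem 2 concerns expected error, so we reweight $P_y$ as in the exponential mechanism (McSherry & Talwar, 2007). Define
$$P'_y(dz)\ \propto\ e^{-\varepsilon u_y(z)}P_y(dz),\qquad u_y(z)=\max\{0,\|z-\Pi y\|_\infty-\alpha\}.$$
Changing one bit of $y$ changes the unnormalized measure, and hence its total mass, by a factor of at most $e^{2\varepsilon}$. So $P'$ is $4\varepsilon$-differentially private.

The total mass is at least $3/4$, and $ue^{-\varepsilon u}\le1/(e\varepsilon)$ for $u\ge0$. The expected error of $P'$ is therefore at most $\alpha+1/\varepsilon$. If $\rho^{-1/2}\ge C_1$, Theorem 2 gives
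$$\tau+2/\varepsilon=\Omega\big(\log^2(1/\rho)/\varepsilon\big).$$
Otherwise $\log^2(1/\rho)=O(1)$. In both cases, combining with $\tau=\Omega(L/\varepsilon)$ gives $\tau=\Omega(\tau^*)$. □

The next bound adapts the geometric constructions of Datar et al. (2002) and Braverman et al. (2018). We include the proof to show that it survives a large additive error.

**Theorem 6.** *Let $w$ exceed an absolute constant, and let $p\in[1,2]$, $\rho\le1/8$, $n\ge(8\rho)^{-p}$ and $\tau\le w^{1/4}$. Every $(p,\rho,\tau,1/4)$-accurate algorithm, private or not, uses $\Omega(\rho^{-p}\log^2w)$ bits.*

*Proof.* Put
$$\kappa=\lfloor(8\rho)^{-p}\rfloor,\qquad P=\lfloor w^{1/4}\rfloor,\qquad H=\lfloor\tfrac18\log w\rfloor,\qquad u_j=4^j\lceil5w^{1/4}\rceil .$$
For $0\le j<H$, *zone* $j$ consists of $P$ consecutive slots of length $u_j$. The zones have total length $O(w^{3/4})$. Place them in $[1,w]$ in decreasing order of $j$.

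For each zone and each $i\in[\kappa]$, choose one slot uniformly at random, and let $i$ occur at every step of that slot. All other entries are zero, including all entries after time $w$.

Consider a window that begins at the first step of a slot of zone $j$, other than the zone's first slot. Such a window occurs at a time in $[w+1,2w]$. Let $B_j=\sum_{j'<j}u_{j'}\le u_j$. Element $i$ has frequency $B_j$ if its slot in zone $j$ has expired, and $B_j+u_j$ otherwise. The permitted error is at most
$$2\rho\kappa^{1/p}u_j+\tau\le u_j/4+u_j/5<u_j/2 .$$

Hence, with probability at least $3/4$, the memory after step $w$ reveals all $\kappa H$ choices when it is run on further zero updates. Once the coins are fixed, a memory of $S$ bits can decode at most $2^S$ of the $P^{\kappa H}$ inputs. So $S\ge\kappa H\log P-1=\Omega(\rho^{-p}\log^2w)$. □

## 4. Discussion and Future Work

In the range of Theorem 5, the additive error of private sliding window frequency estimation is $\Theta(\tau^*)$ whenever $\tau^*\le\sqrt w$, for every $p\in[1,2]$. For $p=1$, in the range of Theorem 6 and with $n$ and $1/\beta$ polynomial in $w$, privacy costs only a constant factor in space.

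Two questions remain. The first is to close the factor $\log w$ between the space bounds for $p>1$. The second concerns running time. Step 3 of Algorithm 2 scans the universe, so a step costs about $n$ operations, up to logarithmic factors, even when the update is sparse. It would be useful to keep pure privacy and both optimal bounds with an update time polylogarithmic in $n$.
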